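\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{\LARGE\bf The Exact Price of Hierarchy in Linear Filtering,\\
with Application to Pose-Inertial Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical observer estimates an upstream state, such as orientation, from its own sensors and hands the result to a downstream observer.
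This work determines what that structure costs in any two-layer linear Gaussian cascade, time-varying or not, with continuous or sampled measurements.
The cost is the largest ratio, over times and state directions, of the error variance to that of the joint Kalman filter.
Over unbiased linear downstream filters with $r$ extra states, its infimum is the peak value of the $(r+1)$th eigenvalue of the upstream error covariance relative to the joint filter's.
In particular, with no extra states, the complete observer need lose no more than its upstream layer does.
The designs are explicit, and a special case solves reduced-order Kalman filtering under the same criterion.
For pose-inertial fusion with continuous pose measurements and isotropic noise, we obtain a sharp bound on the cost to first order in the noise.
Given bounds on angular rate and specific force, the optimal cost is approached by a nonlinear observer that is globally exponentially convergent when noise is absent.
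\end{abstract}

\section{INTRODUCTION}

Inertial navigation software is often built in layers.
One module estimates orientation and gyroscope bias, and a second uses its output to estimate position, velocity, and accelerometer bias.
Each layer can be analyzed separately, and a faulty position fix cannot corrupt the orientation.
Lopez \cite{lopez} proposed a contracting observer of this form, a version of which runs in the odometry system of \cite{dlio}.
That paper suggests that the decoupling entails no loss of performance, and it leaves noisy and intermittent measurements for later study.
Globally convergent observers for the same kinematics are available \cite{wang,shanbhag}, but convergence says nothing about accuracy relative to a Kalman filter that processes all sensors jointly.

Some loss is to be expected, because position carries information about orientation.
Cascaded Kalman filters are suboptimal outside special cases \cite{lendek}, and the gap has been measured in navigation experiments \cite{shalaby}.
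The difficulty is to find the \emph{smallest} possible loss.
The downstream layer sees the upstream error as colored noise and has no states with which to model it.
Schmidt's consider filter \cite{schmidt} tracks the resulting correlation but optimizes one update at a time.
Other designs avoid the problem by estimating the whole upstream state a second time \cite{lessard,xkf}.
Anything in between is a fixed-order filtering problem, and the standard treatments give coupled stationarity equations \cite{bernstein} or matrix inequalities with a nonconvex rank constraint \cite{grigoriadis}.

This work solves the problem exactly when loss is measured by the worst ratio of error variances.
The optimal loss with $r$ extra states is a generalized eigenvalue (Theorem~\ref{thm:main}).
In the time-invariant case, constant gains that approach it come from one Riccati equation, one Lyapunov equation, and one invariant subspace (Theorem~\ref{thm:lti}).
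The same formula gives the best reduced-order Kalman filter for this criterion (Corollary~\ref{cor:reduced}).
We then bound the loss for pose-inertial fusion (Theorem~\ref{thm:pose}) and show that global convergence adds nothing to it (Theorem~\ref{thm:global}).
The closest mathematical precedent is optimal Hankel-norm approximation \cite{aak,glover,dewilde}, which has been applied to filters in \cite{gombani}.
There too a bound obtained by counting dimensions is met by a dynamical system, and our use of a stable invariant subspace follows Glover \cite{glover}.
To our knowledge, the optimal covariance ratios found here are new.

\textit{Notation:}
The symbols $\preceq$ and $\prec$ denote the semidefinite and definite orders.
We write $[X;Y]$ for $X$ stacked above $Y$, and $[a]_\times b=a\times b$.
The map $\sat_c$ is the projection onto the ball of radius $c$.
Empty matrices are allowed.

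\section{PROBLEM FORMULATION \& BACKGROUND}

Let $x=[x_1;x_2]\in\mathbb{R}^{n}$, $n=n_1+n_2$, and $y=[y_1;y_2]$ obey
\begin{equation}\label{eq:sys}
\begin{gathered}
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+d\nu,\\
A=\mat{A_{11}&0\\A_{21}&A_{22}},\qquad C=\mat{C_{11}&0\\C_{21}&C_{22}} .
\end{gathered}
\end{equation}
The matrices are measurable, locally bounded functions of time.
There may also be samples $y^i=C^ix(t_i)+\nu^i$ at positive times $t_i$ with no finite accumulation point, where each $C^i$ is block triangular like $C$.
The standard Wiener processes $w,\nu$, the vectors $\nu^i\sim\mathcal N(0,I)$, and $x(0)\sim\mathcal N(0,P_0)$ are independent, and $P_0\succ0$.
Known inputs cancel from every error equation and are omitted.
Set $Q=BB^\top$ and $J=[I_{n_1}\ 0]$, so that $x_1=Jx$.

The joint Kalman filter has error covariance $P(t)\succ0$.
Between samples,
\begin{equation}\label{eq:ric}
\dot P=\Ric(P)\triangleq AP+PA^\top+Q-PC^\top CP .
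\end{equation}
An \emph{upstream observer} is
\begin{equation}\label{eq:up}
dz=A_{11}z\,dt+L_{11}(dy_1-C_{11}z\,dt),\qquad z(0)=0,
\end{equation}
with a locally bounded gain and the analogous corrections from $y_1^i$ at the samples.
Let $\Sigma(t)$ be the covariance of $x_1-z$, and put $F_1=A_{11}-L_{11}C_{11}$ and $L_1=[L_{11}\ 0]$.
We call \eqref{eq:up} the \emph{upstream Kalman filter} when its gains are optimal for estimating $x_1$ from the upstream measurements.
Always $\Sigma\succeq P_{11}$.
Denote the eigenvalues of $\Sigma P_{11}^{-1}$ by
\[
\kappa_1(t)\ge\dots\ge\kappa_{n_1}(t)\ge\kappa_{n_1+1}\triangleq1 .
\]

\begin{definition}\label{def:obs}
Let $0\le r\le n_1$.
A \emph{hierarchical observer with $r$ extra states} consists of \eqref{eq:up}, a downstream linear filter whose state $s$ has dimension at most $n_2+r$, and a readout $\hat x=H(t)[z;s]$.
The downstream filter is driven by $z$ and all measurements, and it may be reset linearly at isolated times.
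The observer must be unbiased: for some $T(t)=[J;U(t)]$, the equations for $Tx-[z;s]$ do not involve $x$, and $HT=I$.
\end{definition}

Nothing is ever fed back into \eqref{eq:up}.
If $r=0$ then $H=T^{-1}$ and $J\hat x=z$, and between resets
\begin{equation}\label{eq:luen}
d\hat x=A\hat x\,dt+L(dy-C\hat x\,dt),\quad L=\mat{L_{11}&0\\L_{21}&L_{22}} .
\end{equation}
The linearization of the observer in \cite{lopez} has this form with $L_{21}=0$.
If $r>0$, the readout can also refine the upstream estimate.

Let $\Pi(t)$ be the covariance of $x-\hat x$.
For a given upstream observer and a horizon $\mathcal I=[0,t_f]$ or $[0,\infty)$, the \emph{price of hierarchy} is
\[
\rho_r=\inf\ \sup_{t\in\mathcal I}\ \lambda_{\max}\big(\Pi(t)P(t)^{-1}\big),
\]
where the infimum is over Definition~\ref{def:obs}.
A bound $\Pi\preceq\kappa P$ means that every quadratic error cost is simultaneously within a factor $\kappa$ of its optimum.

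\section{OPTIMAL HIERARCHICAL OBSERVER}

\subsection{Overview}
We treat $\bar P=\kappa P$ as a covariance budget.
The upstream observer meets this budget in at least $n_1-r$ directions when $\kappa>\kappa_{r+1}$.
The downstream filter estimates $n_2+r$ further linear functions of the state.
These are steered so that the unused part of the budget stays block diagonal, which will force it to stay positive.
We carry this out for time-varying cascades, then obtain constant gains, and finally turn to pose-inertial fusion.

\subsection{Time-Varying Cascades}

Fix $\bar P\succ0$.
If a random vector $\eta$ is regarded as an estimate of $Tx$, its \emph{slack} is
\[
T\bar PT^\top-\operatorname{Cov}(Tx-\eta).
\]
Replacing $(\eta,T)$ by $(G\eta,GT)$ changes a slack $Z$ into $GZG^\top$.
We write the slack of $[z;s]$, as an estimate of $[J;U]x$, in the form
\[
Z=\mat{Z_1&N^\top\\N&S},\qquad Z_1=\bar P_{11}-\Sigma .
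\]

\begin{lemma}\label{lem:static}
Let $V\in\mathbb{R}^{k\times n_1}$ satisfy $VZ_1V^\top\succ0$.

(i) Suppose that $s\in\mathbb{R}^{n-k}$ and
\begin{equation}\label{eq:inv}
NV^\top=0,\qquad S\succ0 .
\end{equation}
Then $[VJ;U]$ is invertible, and
\begin{equation}\label{eq:readout}
\hat x=[VJ;U]^{-1}[Vz;s]
\end{equation}
has error covariance $\Pi\prec\bar P$.

(ii) If an estimate $x'$ of $x$ has error covariance $\prec\bar P$, then some linear function $s\in\mathbb{R}^{n-k}$ of $(z,x')$ satisfies \eqref{eq:inv}, where $Ux$ is the same function of $(Jx,x)$.
\end{lemma}

\begin{proof}
(i) Let $T_V=[VJ;U]$, a square matrix.
The slack of $[Vz;s]$ is $\diag(VZ_1V^\top,S)\succ0$.
Hence $T_V\bar PT_V^\top\succ0$, so $T_V$ is invertible.
Congruence by $T_V^{-1}$ gives $\bar P-\Pi\succ0$.

(ii) The slack of $[Vz;x']$ has diagonal blocks $Z_V=VZ_1V^\top\succ0$ and $S'\succ0$, and a lower left block $N'$.
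Since $S'$ is $n\times n$, this slack has at least $n$ positive eigenvalues.
It is congruent to $\diag(Z_V,S'')$ with $S''=S'-N'Z_V^{-1}N'^\top$, so $S''$ has at least $n-k$ positive eigenvalues.
Choose $G$ with $n-k$ rows and $GS''G^\top\succ0$.
Then $s=G(x'-N'Z_V^{-1}Vz)$ has $NV^\top=0$ and $S=GS''G^\top$.
\end{proof}

Next we find how the slack evolves.
Let $\kappa(t)>1$ be nondecreasing, and locally Lipschitz between samples.
Define
\begin{equation}\label{eq:defs}
\begin{gathered}
\bar P=\kappa P,\qquad \bar K=\bar PC^\top,\qquad \bar A=A-\bar KC,\\
D=L_1-J\bar K,\\
E=\dot\kappa P+(\kappa-1)(Q+\kappa PC^\top CP)\succeq0 .
\end{gathered}
\end{equation}
By \eqref{eq:ric}, $\dot{\bar P}=\Ric(\bar P)+E$.

\begin{lemma}\label{lem:flow}
On an interval without samples or resets, suppose that
\begin{equation}\label{eq:down}
\begin{aligned}
ds&=(F_2s-\Lambda z)\,dt+U\bar K\,dy,\\
\dot U+U\bar A&=F_2U-\Lambda J
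\end{aligned}
\end{equation}
for some $F_2(t)$ and $\Lambda(t)$.
Then the equation for $Tx-[z;s]$ does not involve $x$, and
\begin{align}
\dot Z_1&=F_1Z_1+Z_1F_1^\top+JEJ^\top-DD^\top,\label{eq:Z1}\\
\dot N&=F_2N+NF_1^\top+UEJ^\top-\Lambda Z_1,\label{eq:N}\\
\dot S&=F_2S+SF_2^\top+UEU^\top-\Lambda N^\top-N\Lambda^\top.\label{eq:S}
\end{align}
\end{lemma}

\begin{proof}
Put
\[
\mathcal F=\mat{F_1&0\\-\Lambda&F_2},\qquad
\mathcal L=\mat{L_1\\U\bar K}=T\bar K+\mat{D\\0}.
\]
The triangular structure gives $JA-L_1C=F_1J$.
With \eqref{eq:down} this yields $\dot T+TA-\mathcal LC=\mathcal FT$.
Thus $\xi=Tx-[z;s]$ obeys $d\xi=\mathcal F\xi\,dt+TB\,dw-\mathcal L\,d\nu$, and its covariance $\Omega$ satisfies
\[
\dot\Omega=\mathcal F\Omega+\Omega\mathcal F^\top+TQT^\top+\mathcal L\mathcal L^\top .
\]
The same relation for $\dot T$ shows that $\bar\Omega=T\bar PT^\top$ satisfies
\begin{align*}
\dot{\bar\Omega}={}&\mathcal F\bar\Omega+\bar\Omega\mathcal F^\top+T(Q+E-\bar K\bar K^\top)T^\top\\
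&+\mathcal L\bar K^\top T^\top+T\bar K\mathcal L^\top .
\end{align*}
Subtracting and completing the square,
\[
\dot Z=\mathcal FZ+Z\mathcal F^\top+TET^\top-\diag(DD^\top,0).
\]
Equations \eqref{eq:Z1}--\eqref{eq:S} are the blocks of this identity.
\end{proof}

We can now determine the price.

\begin{theorem}\label{thm:main}
Fix any upstream observer and any $0\le r\le n_1$.

(i) Every hierarchical observer with $r$ extra states has $\lambda_{\max}(\Pi P^{-1})\ge\kappa_{r+1}$ at every time.

(ii) For each $\epsilon>0$ there is one with $\Pi(t)\prec\kappa(t)P(t)$ for all $t\ge0$, where
\begin{equation}\label{eq:kappa}
\kappa(t)=(1+\epsilon)\sup_{\tau\le t}\kappa_{r+1}(\tau).
\end{equation}
Its coefficients at time $t$ depend only on the model and upstream gains up to time $t$.

Consequently, $\rho_r=\sup_{t\in\mathcal I}\kappa_{r+1}(t)$.
\end{theorem}

\begin{proof}
(i) For $r=n_1$ this is optimality of the Kalman filter, so let $r<n_1$.
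Write $JH=[H_z\ H_s]$ and $U=[U_1\ U_2]$.
The identity $HT=I$ implies that $U_2$ has rank $n_2$, that $H_sU_2=0$, and that $H_z+H_sU_1=I$.
Hence $H_s$ has rank at most $r$, and $a^\top J\hat x=a^\top z$ for all $a\in\ker H_s^\top$.
This kernel has dimension at least $n_1-r$.
By the Courant--Fischer principle it contains $a\ne0$ with
\[
a^\top\Pi_{11}a=a^\top\Sigma a\ge\kappa_{r+1}\,a^\top P_{11}a .
\]

(ii) Let $k=n_1-r$ and use \eqref{eq:kappa} in \eqref{eq:defs}.
At each time there is a $k$-dimensional subspace on which $\Sigma\preceq\kappa_{r+1}P_{11}$, and on it $Z_1\succeq\epsilon P_{11}$.
So the $k$ largest eigenvalues of $Z_1$ are at least $\epsilon\lambda_{\min}(P_{11})$.

At a reset, let the rows of $V$ be orthonormal eigenvectors for these eigenvalues, and hold $V$ until the next reset.
Reset at time zero, at each sample, and, if $0<k<n_1$, whenever $\lambda_{\min}(VZ_1V^\top)$ falls to half of its value at the last reset.
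On bounded intervals between samples, $Z_1$ is uniformly continuous and $\lambda_{\min}(P_{11})$ is bounded below.
The resets therefore do not accumulate, and $VZ_1V^\top$ is positive definite with locally bounded inverse.
We use the readout \eqref{eq:readout}, so by Lemma~\ref{lem:static}(i) it suffices to maintain \eqref{eq:inv}.

Between resets use \eqref{eq:down} with $F_2=0$ and
\begin{equation}\label{eq:Lambda}
\Lambda=(NF_1^\top+UEJ^\top)V^\top(VZ_1V^\top)^{-1}V .
\end{equation}
With this choice, \eqref{eq:down} and \eqref{eq:N} form a \emph{linear} differential equation for $(U,N)$, so there is no finite escape time.
Multiplying \eqref{eq:N} by $V^\top$ gives $\frac{d}{dt}(NV^\top)=0$.
Hence $NV^\top$ stays zero, and then $\Lambda N^\top=0$.
Equation \eqref{eq:S} reduces to $\dot S=UEU^\top\succeq0$, so $S$ stays positive definite.

At a reset we obtain $s$ from Lemma~\ref{lem:static}(ii).
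At time zero take $x'=0$, whose error covariance is $P_0\prec\kappa(0)P_0$.
At a reset without a sample take $x'=\hat x^-$, where the superscripts $\pm$ denote one-sided limits.
At a sample take $x'=\hat x^-+K^i(y^i-C^i\hat x^-)$, where $K^i$ is the gain of the joint Kalman filter.
The matrix $G=I-K^iC^i=P^+(P^-)^{-1}$ is invertible, and the error covariance $\Pi'$ of $x'$ satisfies
\begin{align*}
\kappa^+P^+-\Pi'={}&G(\kappa^+P^--\Pi^-)G^\top\\
&+(\kappa^+-1)K^iK^{i\top}\succ0 .
\end{align*}
Thus \eqref{eq:inv} is restored in every case.
After time zero, each new error is a linear function of the old errors and the sample noise, so the observer is unbiased.
\end{proof}

\begin{remark}\label{rem:nonlinear}
The upstream Kalman filter minimizes $\Sigma$, and hence every $\rho_r$.
With that choice, the argument for (i) applies to any estimator, linear or not and of any order, whose estimate of $x_1$ is a function of the upstream measurements plus a vector in a deterministic $r$-dimensional subspace.
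In particular, no estimator that keeps the downstream measurements out of its estimate of $x_1$ can beat $\rho_0$.
\end{remark}

With no extra states the design is a single formula.

\begin{corollary}\label{cor:gain}
Suppose there are no samples, and take $r=0$ in \eqref{eq:kappa}.
The gain
\begin{equation}\label{eq:gain}
L=\bar K+(\bar P-\Pi)J^\top(\bar P_{11}-\Sigma)^{-1}(L_1-J\bar K),
\end{equation}
where $\Pi(0)=P_0$ and
\begin{equation}\label{eq:Pi}
\dot\Pi=(A-LC)\Pi+\Pi(A-LC)^\top+Q+LL^\top,
\end{equation}
is defined for all $t$, has the form in \eqref{eq:luen}, and gives $\Pi\prec\kappa P$.
\end{corollary}

\begin{proof}
In the preceding construction $V$ is invertible, so $N=0$ and $L=T^{-1}\mathcal L=\bar K+T^{-1}[D;0]$.
The first block column of $Z=T(\bar P-\Pi)T^\top$ reads $T(\bar P-\Pi)J^\top=[Z_1;0]$, which gives \eqref{eq:gain}.
The solution of \eqref{eq:gain}--\eqref{eq:Pi} is unique because the right side is polynomial in $\Pi$.
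\end{proof}

The suggestion in \cite{lopez} that a strongly contracting upstream layer makes decoupling harmless can now be quantified.

\begin{corollary}\label{cor:rate}
Suppose there are no samples and the upstream Kalman filter contracts at rate $\alpha$ in the metric $\Sigma^{-1}$, that is, $Q_{11}+\Sigma C_{11}^\top C_{11}\Sigma\succeq2\alpha\Sigma$.
Let $C_2=[C_{21}\ C_{22}]$.
If $C_2PC_2^\top\preceq\beta I$ for a constant $0\le\beta<2\alpha$, then $\rho_0\le(1-\beta/2\alpha)^{-1}$.
\end{corollary}

\begin{proof}
Let $\Ric_1$ be the Riccati operator of the upstream system, and put $c=1-\beta/2\alpha$.
Since $PC_2^\top C_2P\preceq\beta P$, we have $\dot P_{11}\succeq\Ric_1(P_{11})-\beta P_{11}$.
On the other hand,
\begin{align*}
\Ric_1(c\Sigma)-c\dot\Sigma&=(1-c)(Q_{11}+c\Sigma C_{11}^\top C_{11}\Sigma)\\
&\succeq2\alpha c(1-c)\Sigma=\beta c\Sigma .
\end{align*}
The comparison principle (F1) in the Appendix gives $c\Sigma\preceq P_{11}$.
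Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Time-Invariant Cascades}

Now let the matrices be constant, with no samples.
Assume that $(A,B)$ is controllable, $(A,C)$ is detectable, and $L_{11}$ is constant with $F_1$ Hurwitz.
In this subsection $P\succ0$, $\Sigma$, $\Pi$, and $\kappa_j$ denote steady-state values.
The proof of Theorem~\ref{thm:main}(i) applies unchanged, and the next result shows that constant coefficients approach that bound.

\begin{theorem}\label{thm:lti}
Let $\kappa>1$ be a constant different from every $\kappa_j$, and let $r$ be the number of $\kappa_j$ that exceed it.
With the notation \eqref{eq:defs}, the matrix
\[
M=\bar A+EJ^\top Z_1^{-1}J
\]
has exactly $n_2+r$ eigenvalues in the open left half-plane.
Let the rows of $U$ be a basis of the corresponding left invariant subspace, so that $UM=F_2U$ with $F_2$ Hurwitz.
Let the rows of $V$ be a basis of the positive spectral subspace of $Z_1$.
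Then
\[
ds=(F_2s-UEJ^\top Z_1^{-1}z)\,dt+U\bar K\,dy
\]
with the readout \eqref{eq:readout} gives a stable hierarchical observer with $r$ extra states and $\Pi\prec\kappa P$.
\end{theorem}

\begin{proof}
First, $(M,E)$ is controllable.
Indeed, a left eigenvector of $M$ that annihilates $E$ also annihilates $B$ and $\bar K$.
It would then be a left eigenvector of $A$ that annihilates $B$.

Put $X=\bar P^{-1}$, $G=J^\top Z_1^{-1}J$, and $\Gamma=J^\top Z_1^{-1}D$.
The equation $\Ric(\bar P)+E=0$ gives
\[
X\bar A+\bar A^\top X=-X(Q+E)X-C^\top C .
\]
Equation \eqref{eq:Z1} does not involve the downstream filter.
Its steady state, together with $J\bar A=F_1J+DC$, gives
\[
G\bar A+\bar A^\top G=\Gamma\Gamma^\top+\Gamma C+C^\top\Gamma^\top-GEG .
\]
Since $M=\bar A+EG$, the matrix $\Xi=X-G$ satisfies
\begin{equation}\label{eq:Xi}
\begin{aligned}
\Xi M+M^\top\Xi={}&-\Xi E\Xi-XQX\\
&-(\Gamma+C^\top)(\Gamma+C^\top)^\top .
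\end{aligned}
\end{equation}
The block $\Xi_{22}=X_{22}$ is positive definite, and its Schur complement is $\bar P_{11}^{-1}-Z_1^{-1}$.
In a basis where $\bar P_{11}=I$ and $\Sigma$ is diagonal, this complement has entries $\kappa_j/(\kappa_j-\kappa)$.
So $\Xi$ is invertible and has exactly $n_2+r$ positive eigenvalues.
By \eqref{eq:Xi}, $M\Xi^{-1}+\Xi^{-1}M^\top\preceq-E$.
The inertia theorem (F2) now gives the eigenvalue count.

The proposed filter is \eqref{eq:down} with $\Lambda=UEJ^\top Z_1^{-1}$.
Both $F_1$ and $F_2$ are Hurwitz, so a steady state exists.
There \eqref{eq:N} reads $F_2N+NF_1^\top=0$, whence $N=0$.
Then \eqref{eq:S} reads $F_2S+SF_2^\top+UEU^\top=0$.
The pair $(F_2,UE^{1/2})$ is a quotient of a controllable pair, so $S\succ0$.
Lemma~\ref{lem:static}(i) completes the proof.
\end{proof}

Taking the downstream state to be empty solves a classical problem under the present criterion.

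\begin{corollary}\label{cor:reduced}
Let $A$ be any Hurwitz matrix, let $(A,B)$ be controllable, and let $C$ be arbitrary.
Let $\Sigma$ be the stationary covariance of $x$ and $P$ the steady-state Kalman covariance.
For $r<n$, the infimum of $\lambda_{\max}(\Pi P^{-1})$ over all stable filters $ds=Fs\,dt+G\,dy$, $\hat x=Hs$ of order at most $r$ is the $(r+1)$th largest eigenvalue of $\Sigma P^{-1}$.
\end{corollary}

\begin{proof}
On $\ker H^\top$ the error variance is given by $\Sigma$, so the lower bound follows from Courant--Fischer.
For the upper bound use Theorem~\ref{thm:lti} with $n_2=0$ and no upstream sensor, so that $z\equiv0$.
\end{proof}

\subsection{Pose-Inertial Fusion}

The kinematics considered in \cite{lopez} are
\begin{equation}\label{eq:kin}
\dot R=R[\omega]_\times,\qquad \dot p=v,\qquad \dot v=f-g,
\end{equation}
where $\omega=\omega_m-b_g$ and $f=R(a_m-b_a)$.
Here $\omega_m,a_m$ are continuous IMU signals, $b_g,b_a$ are the biases, and $g$ is gravity.
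The pose $(R,p)$ is measured continuously.

Perturb the orientation to $\exp([\theta]_\times)R$ and mark the other deviations by tildes.
To first order, $x_1=[\theta;\tilde b_g]$ and $x_2=[\tilde p;\tilde v;\tilde b_a]$ obey the usual error-state model
\begin{equation}\label{eq:err}
\begin{aligned}
d\theta&=-R\tilde b_g\,dt+\sigma_g\,dw_1,\qquad d\tilde b_g=\sigma_{bg}\,dw_2,\\
d\tilde p&=\tilde v\,dt,\qquad d\tilde b_a=\sigma_{ba}\,dw_4,\\
d\tilde v&=-([f]_\times\theta+R\tilde b_a)\,dt+\sigma_a\,dw_3,\\
dy_1&=\sigma_\theta^{-1}\theta\,dt+d\nu_1,\qquad
dy_2=\sigma_p^{-1}\tilde p\,dt+d\nu_2 .
\end{aligned}
\end{equation}
All six noise densities are positive.
We take $P_0$ to be block diagonal, with five blocks that are positive multiples of $I_3$, and we use the upstream Kalman filter.
Theorem~\ref{thm:main} gives the price along each motion.
The next theorem bounds it over all motions.

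\begin{theorem}\label{thm:pose}
In the model \eqref{eq:err} on $[0,\infty)$, suppose $\|f(t)\|\le\bar f$ with $\bar f>0$, and let $\chi=(\bar f\sigma_\theta/\sigma_a)^2$.

(i) For every motion, $\rho_0\le1+\chi$.

(ii) For any fixed $\sigma_\theta,\sigma_p,\sigma_a$, and the motion $R=I$, $f=[0;0;\bar f]$, the price tends to $1+\chi$ as $\sigma_g,\sigma_{bg},\sigma_{ba}$ and the initial bias variances tend to zero.

(iii) The price is $1$ if and only if $f\equiv0$, that is, in free fall.
\end{theorem}

\begin{proof}
(i) The matrix $X=P^{-1}$ obeys $\dot X=-XA-A^\top X-XQX+C^\top C$.
Write $Q=\diag(Q_{11},B_2B_2^\top)$.
Orientation enters the translation equations where the accelerometer noise does, so $A_{21}=B_2\Gamma$ with $\Gamma^\top\Gamma\preceq\chi C_{11}^\top C_{11}$.
Completing the square,
\[
-X_{12}A_{21}-A_{21}^\top X_{21}-X_{12}B_2B_2^\top X_{21}\preceq\Gamma^\top\Gamma .
\]
Therefore
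\begin{align*}
\dot X_{11}\preceq{}&-X_{11}A_{11}-A_{11}^\top X_{11}-X_{11}Q_{11}X_{11}\\
&+(1+\chi)C_{11}^\top C_{11}.
\end{align*}
It follows that $W=(1+\chi)X_{11}^{-1}$ satisfies $\dot W\succeq\Ric_1(W)$ and $W(0)\succeq\Sigma(0)$.
By (F1), $\Sigma\preceq W\preceq(1+\chi)P_{11}$.
Apply Theorem~\ref{thm:main}.

(ii) At a fixed time, $P$ and $\Sigma$ are continuous in the listed parameters, including at zero.
So set them to zero.
The second component $\phi$ of $\theta$ is then constant, and the first velocity component is
\[
\tilde v_1(t)=\tilde v_1(0)+\bar f\phi t+\sigma_aw_{3,1}(t).
\]
Integrate the position measurement over $[t-1,t]$ against a fixed kernel that returns the endpoint derivative of every quadratic polynomial.
This estimates $\tilde v_1(t)$ with bounded error variance.
Dividing by $\bar ft$ estimates $\phi$ with error variance $(1+o(1))\sigma_a^2/(\bar f^2t)$ as $t\to\infty$.
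Averaging the orientation measurement estimates $\phi$ with an independent error of variance $\sigma_\theta^2/t$.
The best convex combination of the two has error variance $(1+o(1))\sigma_\theta^2/((1+\chi)t)$.
The upstream Kalman variance is $(1+o(1))\sigma_\theta^2/t$.
So $\liminf_{t\to\infty}\kappa_1(t)\ge1+\chi$, where the ratio is taken in the direction $\phi$.
With (i) this proves the claim.

(iii) If $f\equiv0$, the two layers are independent.
Conversely, suppose $\Sigma\equiv P_{11}$.
Comparing their differential equations gives $C_{22}P_{21}\equiv0$, and then
\[
\dot P_{21}=A_{21}P_{11}+A_{22}P_{21}+P_{21}F_1^\top,\qquad P_{21}(0)=0 .
\]
Let $P_p,P_v,P_b$ be the block rows of $P_{21}$, so $P_p\equiv0$.
The first row gives $P_v\equiv0$.
The third gives $\dot P_b=P_bF_1^\top$, so $P_b\equiv0$.
The second now reads $[f]_\times[I_3\ 0]P_{11}=0$, so $f\equiv0$.
\end{proof}

\begin{remark}
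The loss can reach position itself.
In the limiting model of (ii), stop the pose measurements at time $t$ and let $f=\pm[0;0;\bar f]$ thereafter.
Let $e_\phi$ and $e_b$ be the errors of \eqref{eq:luen} at time $t$ in $\phi$ and in the first accelerometer bias.
After a further time $\tau$, the first position error is $\frac12\tau^2(\pm\bar fe_\phi-e_b)+o(\tau^2)$ in $L^2$.
For one of the two signs the bracket has variance at least $\bar f^2\operatorname{Var}e_\phi$, whereas the joint filter has $e_b=0$.
An observer that does not know the sign in advance therefore loses, as $\tau\to\infty$, at least as much in position as in $\phi$.
\end{remark}

It remains to realize the optimal gains in a nonlinear observer.
Let $Y\in\mathrm{SO}(3)$ and $p_m$ be the measured pose, and let $\bar\omega,\bar f$ be known bounds.
Define
\[
\omega_s=\sat_{\bar\omega}(\omega_m-\hat b_g),\qquad
f_s=\sat_{\bar f}\big(Y(a_m-\hat b_a)\big).
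\]
For the upstream layer we use the known device of working in an ambient linear space \cite{batista,shanbhag}.
When $Y=R$ and the bias is constant, $(X,b)=(R,b_g)$ solves
\begin{equation}\label{eq:amb}
\dot X=X[\omega_s]_\times+Y[\omega_m-\omega_s-b]_\times,\qquad\dot b=0 .
\end{equation}
This is a linear system with known coefficients and measured output $X$.
Give $\mathbb{R}^{3\times3}$ the inner product $\frac12\operatorname{tr}X^\top X'$.
Let $(\bar R,\hat b_g)$ be the state of the Kalman--Bucy filter for \eqref{eq:amb}, with isotropic densities $\sigma_g,\sigma_{bg},\sigma_\theta$ and the same initial variances as $\theta$ and $\tilde b_g$.
Let $[\vartheta]_\times$ be the skew-symmetric part of $(Y-\bar R)Y^\top$, and report $\hat R=\exp(-[\vartheta]_\times)Y$.
The downstream layer is
\begin{equation}\label{eq:trans}
\begin{aligned}
\frac{d}{dt}\mat{\hat p\\\hat v\\\hat b_a}={}&\mat{\hat v\\Y(a_m-\hat b_a)-\vartheta\times f_s-g\\0}\\
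&+L_{21}\frac{\vartheta}{\sigma_\theta}+L_{22}\frac{p_m-\hat p}{\sigma_p}.
\end{aligned}
\end{equation}
Its gain is \eqref{eq:gain}, computed online for \eqref{eq:err} with $(Y,f_s)$ in place of $(R,f)$.

\begin{theorem}\label{thm:global}
Fix $\epsilon>0$ and suppose $\|\omega(t)\|<\bar\omega$ and $\|f(t)\|<\bar f$.

(i) With exact measurements and constant biases, the error
$e=(R-\bar R,\,b_g-\hat b_g,\,p-\hat p,\,v-\hat v,\,b_a-\hat b_a)$
satisfies $\|e(t)\|\le c\exp(-\lambda t)\|e(0)\|$ for every initial estimate.
The constants $c,\lambda>0$ do not depend on the motion.

(ii) The first-order response of the errors in $(\hat R,\hat b_g,\hat p,\hat v,\hat b_a)$ to initial error, sensor noise, and bias drift is that of the observer in Corollary~\ref{cor:gain}.
Its covariance under the noise model \eqref{eq:err} thus satisfies $\Pi\prec(1+\epsilon)\rho_0P$, where $\rho_0\le1+\chi$ is the price along the actual motion.
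\end{theorem}

\begin{proof}
(i) The equations are locally Lipschitz, and the running maximum in \eqref{eq:kappa} is Lipschitz in the supremum norm.
Picard iteration gives a unique local solution.
Whatever that solution does, $\omega_s$ and $f_s$ are bounded.
By Lemma~\ref{lem:uco} and (F3), $P$ and the covariance of the filter for \eqref{eq:amb} lie between fixed positive multiples of the identity.
Lemma~\ref{lem:stab} then shows that $(R-\bar R,b_g-\hat b_g)$ decays exponentially, and with it $\vartheta$.

Theorem~\ref{thm:pose}(i) gives $\kappa\le(1+\epsilon)(1+\chi)$.
We also have $P\preceq\Pi\prec\kappa P$ and $Z_1\succeq\epsilon P_{11}$.
Hence the gain \eqref{eq:gain} is uniformly bounded, and $A-LC$ is uniformly exponentially stable by Lemma~\ref{lem:stab}.
Since $A-LC$ is block triangular, the same holds for $A_{22}-L_{22}C_{22}$.
With $Y=R$, the translation error $e_2$ satisfies exactly
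\[
\dot e_2=(A_{22}-L_{22}C_{22})e_2+[0;\vartheta\times f_s;0]-L_{21}\vartheta/\sigma_\theta .
\]
Variation of constants gives the stated estimate.
These bounds also exclude finite escape.

(ii) Along the error-free solution the saturations are inactive and $(Y,\omega_s,f_s)=(R,\omega,f)$.
On bounded intervals the gains depend continuously on the perturbations, and they multiply innovations that vanish on that solution.
So only the unperturbed gains enter to first order.
The isometry $X\mapsto X'=XR^\top$ turns the homogeneous part of \eqref{eq:amb} into $\dot X'=-[Rb]_\times$.
The symmetric part of $X'$ decouples, and the skew part together with $b$ is the upstream system in \eqref{eq:err}.
The filter splits in the same way because its weights are isotropic.

If $Y=\exp([\eta]_\times)R$, then to first order $\vartheta=\theta+\eta$ and $R=\exp([\theta]_\times)\hat R$, where $[\theta]_\times$ is the skew part of $(R-\bar R)R^\top$.
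The terms $\eta\times f$ cancel in the first line of \eqref{eq:trans}.
What remains is the error equation of \eqref{eq:luen} for \eqref{eq:err}.
\end{proof}

\section{EXAMPLES}

The following cases can be checked by hand.
There is no upstream sensor in the first three.

\emph{A two-state cascade.}
Let
\[
A=\mat{-1&0\\1&0},\qquad Q=\mat{16&0\\0&0},\qquad C=[0\ \ 1].
\]
In steady state, $P_{11}=6$, $P_{12}=P_{22}=2$, and $\Sigma=8$, so the price is $4/3$.
A downstream gain $\ell$ gives $\Pi_{12}=8/(1+\ell)$ and $\Pi_{22}=\ell/2+\Pi_{12}/\ell$.
Theorem~\ref{thm:lti} yields $\ell=(\sqrt{33}-1)/2$ for $\kappa=2$, and $\ell\to2$ as $\kappa\downarrow4/3$.
At $\ell=2$ one finds $\frac43P-\Pi=\diag(0,\frac13)$.

\emph{A reduced-order filter.}
Let
\[
A=\mat{-1&0\\1&-1},\qquad Q=\mat{6&-1\\-1&2},\qquad C=[2\ \ 0].
\]
Then $P=I$, and the eigenvalues of $\Sigma$ are $(5\pm\sqrt5)/2$.
The optimal ratio for first-order filters is therefore about $1.382$.
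For $\kappa=3/2$, Theorem~\ref{thm:lti} places the filter pole at $7-6\sqrt3$.
With the least-squares readout this filter has ratio about $1.410$.

\emph{The consider filter can lose an unbounded factor.}
Let $x_1\sim\mathcal N(0,1)$ and $x_2=x_1+u$, with an independent $u\sim\mathcal N(0,\delta)$ and no process noise.
Take one sample $cx_2+\nu$ with $c\ne0$, and then let $\dot x_2=-x_1$ for one unit of time, so that $x_2$ ends at $u$.
The price is $1+c^2/(1+c^2\delta)$, which is near $1$ for small $c$.
Schmidt's filter \cite{schmidt} applies the Kalman gain to $x_2$ alone.
Its final error variance in $x_2$ tends to $c^2/(1+c^2)$ as $\delta\to0$, while that of the joint filter is at most $\delta$.

\emph{Sensor values.}
Take $\sigma_a=2\times10^{-3}\ \mathrm{m/s^2/\sqrt{Hz}}$ and $\bar f=10\ \mathrm{m/s^2}$.
An orientation noise density equivalent to $1$ mrad at $10$ Hz gives $\chi=2.5$.
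In the model \eqref{eq:err}, every error standard deviation can then be kept within a factor $1.88$ of optimal along every motion.
At $0.2$ mrad the factor is $1.05$.

\section{DISCUSSION}

For a two-layer linear Gaussian cascade, the smallest worst-direction loss of a hierarchical observer is visible in its upstream layer, and each extra downstream state removes one eigenvalue of that loss.
For pose-inertial fusion, decoupling is free only in free fall.
It is cheap along every motion when the orientation noise, multiplied by the specific force, is small compared with the accelerometer noise.

The results have three limitations.
First, the state count refers to the estimator, not to the computation of its gains.
In the time-varying case that computation still propagates full covariance matrices.
Second, the designs are not claimed to minimize any single weighted mean-square error.
Third, the pose-inertial accuracy statements are first order in the noise.
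Theorem~\ref{thm:main} covers intermittent pose measurements in the linear model, but Theorems~\ref{thm:pose} and \ref{thm:global} assume continuous ones.
We leave open the comparison with the optimal nonlinear filter at finite noise, and the exact price with three or more layers.

\section*{Appendix}

\subsection{Standard Results}

\textbf{(F1)} Suppose symmetric matrices satisfy $\dot X\succeq\Ric(X)$ and $\dot X'\preceq\Ric(X')$ for the same coefficients, with $X(0)\succeq X'(0)$.
Then $X\succeq X'$, because the difference satisfies a Lyapunov differential inequality.
A term $-\beta X$ can be absorbed into $A$.

\textbf{(F2)} Let $X$ be symmetric and $MX+XM^\top=-W$, where $W\succeq0$ and $(M,W)$ is controllable.
Then $M$ has no imaginary eigenvalue, and it has as many eigenvalues in the left half-plane as $X$ has positive ones \cite{chen,wimmer}.

\textbf{(F3)} Let $A,B,C$ be bounded, and let the controllability and observability Gramians over all windows of some fixed length be uniformly positive definite.
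Then a solution of \eqref{eq:ric} with $P_0\succ0$ lies between positive multiples of the identity that depend only on $P_0$ and these bounds \cite{kalman,bucy}.

\subsection{Uniform Stability}

\begin{lemma}\label{lem:uco}
If $Y=R$, $\|\omega\|,\|\omega_s\|\le\bar\omega$, and $\|f\|\le\bar f$, then the filtering models \eqref{eq:err} and \eqref{eq:amb} satisfy the hypotheses of (F3), uniformly in these signals.
\end{lemma}

\begin{proof}
Noise enters every state except $\tilde p$.
In the adjoint system of \eqref{eq:err}, $\dot\psi_p=0$ and $\dot\psi_v=-\psi_p$.
The $L^2$ norm of $\psi_v$ over a window therefore bounds $\psi_p$, which gives the controllability bound.

For observability, replace $X$ in \eqref{eq:amb} by $X\Psi^\top$, where $\dot\Psi=\Psi[\omega_s]_\times$ and $\Psi(0)=I$.
The homogeneous part of that system, and each diagonal block of \eqref{eq:err}, is a chain of $j\in\{1,2\}$ integrators driven by $\Theta(t)b$.
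Here $b$ is constant and $\Theta$ is an isometry with $\|\dot\Theta\|\le2\bar\omega$.
On $[t,t+h]$ the output of the chain is a polynomial of degree $j$ with leading coefficient $\Theta(t)b/j!$, plus a remainder of norm at most $2\bar\omega h^{j+1}\|b\|$.
For a small fixed $h$, the $L^2$ norm of the output bounds $b$, and then the other coefficients of the polynomial.
Finally, in \eqref{eq:err} the first output bounds $x_1$, and hence the contribution of $x_1$ to the second output.
\end{proof}

\begin{lemma}\label{lem:stab}
Under the hypotheses of (F3), if a solution of \eqref{eq:Pi} lies between positive multiples of the identity, then $A-LC$ is uniformly exponentially stable, with constants depending only on these bounds.
\end{lemma}

\begin{proof}
Let $\dot\psi=-(A-LC)^\top\psi$ and $\mathcal V=\psi^\top\Pi\psi$.
Then $\dot{\mathcal V}=\|B^\top\psi\|^2+\|L^\top\psi\|^2$.
On a window $[t-h,t]$, $\psi$ differs from the solution of $\dot\psi_0=-A^\top\psi_0$, $\psi_0(t)=\psi(t)$, by at most a constant times $\|L^\top\psi\|_{L^2[t-h,t]}$.
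The controllability bound gives $\|\psi(t)\|^2\le c(\mathcal V(t)-\mathcal V(t-h))$.
Hence $\mathcal V(t-h)\le(1-c')\mathcal V(t)$ for a fixed $c'>0$.
Since $\mathcal V$ is monotone, adjoint solutions decay exponentially backward in time, which is the claim.
\end{proof}

\end{document}
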